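# Learning Safety Filters for Nominal Controllers That Observe the Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter should work behind any nominal controller. Filters that learn the plant online, however, need the nominal input to be independent of the current disturbance. This fails for human operators and for controllers with their own sensors. We remove the requirement for linear systems with unknown matrices, Gaussian noise of unknown covariance, and polytopic constraints, and we determine what its removal costs. Suppose that the violation probability may exceed its target by a total of at most $v$ over any time window. The optimal excess intervention over $T$ steps, relative to the filter that knows the model, is then $\sqrt T+(T/(1+v))^{2/3}$ up to logarithmic factors. Safety at every step therefore costs $T^{2/3}$, compared with $\sqrt T$ under independence, and an allowance of $T^{1/4}$ restores $\sqrt T$. Filters that only project onto growing sets of certified inputs can be forced to pay order $T$.

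## I. Introduction

The appeal of a safety filter is that the nominal controller does not have to be verified. If the model is known, it is enough to project each nominal input onto the set of safe inputs. If the model is learned online, the nominal controller also generates the data, and it often knows more than the filter. A driver sees the slope of the road and a camera-based policy sees the terrain, while the filter treats both as process noise. The input is then correlated with the noise, and least squares can converge to a wrong model while its confidence set shrinks to a point.

This paper asks whether learning can be safe behind such a controller, and how much extra intervention this requires. The nominal controller may know the model, the filter, the whole past, and the current disturbance. We measure safety by the largest *burst*: the total amount by which the conditional violation probabilities exceed their target over a window of consecutive steps. The main result is that, with bursts limited to $v\le c\sqrt T$, the optimal excess intervention is

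$$
\sqrt T+\Big(\frac{T}{1+v}\Big)^{2/3} \tag{1}
$$

up to logarithmic factors. The upper bound holds in any dimension and without persistence of excitation. The lower bound is paid even behind a harmless controller, because its data are almost indistinguishable from those of a harmful one.

Our starting point is the filter of Farokhi, Leong, Zamani, and Shames [1], which tightens the constraints using least-squares confidence bounds. Predictive safety filters with learned or adaptive models appear in [2], [3]. Safe learning of constrained regulators is studied in [4], [5], and the rate $\sqrt T$ is attained for chance-constrained regulation in [6] and for safe linear bandits in [7]. The statistical guarantees in these works use inputs that are independent of the current noise. Adaptive conformal filters [8] control a long-run error rate, whereas we also require near-minimal intervention. The attacks on safety filters in [9] corrupt measurements; here all measurements are exact.

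The bias caused by instantaneous feedback from the noise is classical [10]. Confounding has also been studied for bandits [11] and for safety certificates built from offline data [12]. To our knowledge, its cost for online safety filtering has not been determined.

Our first filter is a direct application of selective exploration. The second borrows randomized action differences from semiparametric bandits [13], virtual queues from [14], and fixed-share weights from [15]. It also uses elimination by a volume argument [16] with barycentric spanners [17]. The new ingredients are a way to score discontinuous violation events counterfactually, a low-variance estimate of the excess risk that does not need an identified model, and the matching attack.

Section II formulates the problem, and Section III gives confidence bounds that the nominal controller cannot bias. Section IV presents the filters and Section V the lower bounds. Section VI concludes. The proofs are in the appendices.

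*Notation.* The standard normal density, distribution function, and upper tail are $\phi$, $\Phi$, and $\bar\Phi$. We write $H_i$ for the $i$-th row of $H$, $\mathbf 1$ for the all-ones vector, $\|z\|_V=(z^\top Vz)^{1/2}$, and $\langle\mu,f\rangle=\sum_\vartheta\mu(\vartheta)f(\vartheta)$. The notation $\tilde O$ hides powers of $\log(T/\eta)$ and of the radius $d$, and factors depending on the other fixed problem constants.

## II. Problem Formulation

Consider

$$
x[k+1]=Ax[k]+Bu[k]+w[k],\qquad k=0,\dots,T-1,
$$

where $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, and the $w[k]$ are independent $\mathcal N(0,W)$ vectors. The matrices $A$, $B$, and $W$ are unknown. Inputs belong to a compact polytope $\mathcal U$. The safe sets are $\mathcal X_k=\{x: Hx\le h[k]\}$, where $H$ has $p$ unit rows and $x[0]\in\mathcal X_0$. At step $k$, the filter observes $x[k]$ and a nominal input $\bar u[k]$, and then chooses $u[k]$, possibly at random.

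Let $\mathcal F_k$ be generated by the disturbances, nominal inputs, and random draws of the filter before step $k$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Definition 1.** A *nominal controller* is any process $\bar u$ such that $w[k]$ is independent of $\mathcal F_k$ and the filter's draws at step $k$ are independent of $(\mathcal F_k,w[k],\bar u[k])$. It is *uninformed* if, in addition, $\bar u[k]$ and $w[k]$ are independent given $\mathcal F_k$.

**Example 1.** Take $n=m=1$, $A=0$, $W=1$, and data logged under the feedforward law $u[k]=-\sqrt{2/\pi}\,\operatorname{sign}(w[k])/B$. Then $x[k+1]$ is uncorrelated with $(x[k],u[k])$, whose covariance is nonsingular. Least squares converges to $(0,0)$, however large $B$ is. A filter using this estimate concludes that the input has no effect on safety.

Fix $\delta\in(0,1/2)$ and $\eta\in(0,1/2]$, and let $q=\Phi^{-1}(1-\delta)$. With $z[k]=(x[k],u[k])$, write

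$$
y[k]:=Hx[k+1]=Gz[k]+\omega[k],\qquad G=H[A\ B],\quad \omega[k]=Hw[k].
$$

Let $c_i=q(H_iWH_i^\top)^{1/2}$. A *model* is a pair $\vartheta=(G',c')$, and the true model is $\vartheta_0=(G,c)$. At step $k$ we abbreviate $\vartheta(u)=G'(x[k],u)+c'$, and $G'_u$ denotes the last $m$ columns of $G'$. A fixed input violates each constraint with probability at most $\delta$ exactly when it belongs to

$$
\mathcal U_k^*=\{u\in\mathcal U:\vartheta_0(u)\le h[k+1]\}.
$$

A selection from $\mathcal U_k^*$ that depends on $w[k]$ has the same guarantee, because violating constraint $i$ then requires $\omega_i[k]>c_i$.

Let $\bar\omega=\sqrt{2r\log(20pT/\eta)}$ and $\mathcal X_k^+=\{x:Hx\le h[k]+(\gamma+\bar\omega)\mathbf 1\}$, with $r$ and $\gamma$ as follows.

**Assumption 1.** Constants $\sigma,r>0$, $s,d\ge1$, and $\gamma\in(0,1]$ are known such that:

- a: $\sigma^2I\preceq W\preceq rI$ and $\|[A\ B]\|_F\le s$.
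- b: $\|(x,u)\|\le d$ on $\mathcal X_k^+\times\mathcal U$.
- c: Whenever $x[k]\in\mathcal X_k^+$, a known function of $(k,x[k])$ gives a backup input $u^b$ with $\vartheta_0(u^b)\le h[k+1]-\gamma\mathbf 1$. The ball of radius $\gamma$ around $u^b$ lies in $\mathcal U$.

The backup may be nonlinear, and $A$ may be unstable. Let $\mathbf d$ be the distance induced by a norm, and let $\bar d$ be the corresponding diameter of $\mathcal U$. Define the *risk*, *burst*, and *excess intervention* by

$$
\pi_i[k]=\mathbb P\{y_i[k]>h_i[k+1]\mid\mathcal F_k\},\qquad
\mathcal B_T=\max_i\max_{k\le k'}\sum_{t=k}^{k'}(\pi_i[t]-\delta),
$$

$$
R_T=\sum_{k:\,\mathcal U_k^*\ne\emptyset}\Big[\mathbf d(u[k],\bar u[k])-\min_{u\in\mathcal U_k^*}\mathbf d(u,\bar u[k])\Big].
$$

A filter is *$(v,\eta)$-safe* if $\mathbb P\{\mathcal B_T\le v\}\ge1-\eta$ for every admissible plant and every nominal controller. For $v=0$, this means that every risk is at most $\delta$ at every step.

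**Problem 1.** Find a $(v,\eta)$-safe filter with the smallest worst-case excess intervention.

## III. Preliminary Results

Unbiased data can be collected at *probing steps*, whose times and inputs are chosen without looking at $\bar u[k]$. Let $N_k$ be the number of probing steps before $k$. With sums taken over those steps, define $\hat\vartheta_k=(\hat G,\hat c)$ by

$$
V[k]=I+\sum z[t]z[t]^\top,\quad \hat G=\sum y[t]z[t]^\top V[k]^{-1},\quad
\hat c_i=q\Big(\frac1{N_k}\sum(y[t]-\hat Gz[t])_i^2\Big)^{1/2}.
$$

Set $\ell_0=\log(20pT(1+d^2)/\eta)$, $\beta=s+3\sqrt{r(n+m+2)\ell_0}$, and

$$
\varepsilon_k(u)=\beta\|(x[k],u)\|_{V[k]^{-1}}+q\beta/\sqrt{N_k}.
$$

The $2m$ *test inputs* are obtained by changing one coordinate of $u^b$ by $\pm\gamma/s$. They belong to $\mathcal U_k^*$ by Assumption 1.

The *probing rule with accuracy $\varepsilon$* selects the test input that maximizes $\|(x[k],u)\|_{V[k]^{-1}}$. It applies this input if $N_k<(2q\beta/\varepsilon)^2$ or if the maximum exceeds $\iota:=\gamma\varepsilon/(6sd\beta\sqrt m)$.

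**Proposition 1.** With probability at least $1-\eta/5$, the following hold for as long as the states remain in the sets $\mathcal X_k^+$:

- a: If $N_k\ge1$, then $\|\hat\vartheta_k(u)-\vartheta_0(u)\|_\infty\le\varepsilon_k(u)$ for all $u$.
- b: At every step without probing, $\varepsilon_k(u)\le\varepsilon$ on $\mathcal U$.
- c: There are $\tilde O(\varepsilon^{-2})$ probing steps.

*Proof:* See Appendix II. ∎

For comparison, we record what is achievable under independence. The argument is the usual one for safe linear bandits [7].

**Proposition 2.** There is a filter such that, for every uninformed nominal controller, $\mathcal B_T\le0$ and $R_T=\tilde O(\sqrt T)$ with probability at least $1-\eta$.

*Proof:* See Appendix III. ∎

## IV. Data-Driven Safety Filters

Throughout this section, $T$ exceeds a constant depending on $\gamma$, $\sigma$, and $\delta$. If a prescribed step is undefined, the filter applies any input in $\mathcal U$. This does not occur on the events described in the theorems.

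### A. Safety at Every Step

Run the probing rule with $\varepsilon=T^{-1/3}$. At all other steps, solve the convex program

$$
u[k]\in\arg\min_{u\in\mathcal U}\mathbf d(u,\bar u[k])\quad\text{s.t.}\quad\hat\vartheta_k(u)+\varepsilon\mathbf 1\le h[k+1]. \tag{2}
$$

**Theorem 1.** For every nominal controller, with probability at least $1-\eta$, problem (2) is feasible whenever it is called, $\mathcal B_T\le0$, and $R_T=\tilde O(T^{2/3})$.

*Proof:* See Appendix III. ∎

### B. Trading Bursts for Intervention

A cheaper filter must probe less, so it knows the model less accurately. It must also tighten the constraints by much less than its model error. The following filter achieves both by tracking violations directly.

Choose $\kappa\in[T^{-1/4},1]$ and set

$$
\varepsilon=(\kappa T)^{-1/3},\quad \tau=C_0\kappa\varepsilon,\quad \nu=\delta-\bar\Phi(q+\gamma/\sqrt r),\quad \bar Q=p+\bar d/\nu .
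$$

The constant $C_0$ depends only on $\sigma$ and $\delta$ and is fixed in Appendix IV. Note that $\varepsilon\le\kappa$ and $\varepsilon^2\le T^{-1/2}$. Since $T$ is large, $\varepsilon\le\gamma/512$ and $\tau\le1$.

The filter maintains a set of models $\mathcal C$, initially $\{\|G'_i\|\le s+1,\ 0\le c'_i\le q\sqrt r+1\ \forall i\}$. Let $\mathcal N$ be a coordinate grid in this set with mesh $1/(4(n+m)dT^2)$. The filter also maintains distributions $\mu,\lambda_1,\dots,\lambda_p$ on $\mathcal N$, initially uniform, and queues $Q_1,\dots,Q_p$, initially zero. Every step ends with

$$
Q_i\leftarrow\max\{0,Q_i+\kappa\Delta_i\},
$$

where $\Delta_i$ depends on the type of the step.

*Probing step.* If the probing rule with accuracy $\varepsilon$ fires, apply its input and set $\Delta_i=0$.

*Recovery step.* Otherwise, if $\max_iQ_i>\bar Q$, apply $u^b$ and set $\Delta_i=-\nu$.

*Learning step.* Otherwise, proceed as follows.

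1. **Prune.** Keep in $\mathcal C$ only the models that satisfy, for all $u\in\mathcal U$ and all $i$,
$$
\|\vartheta(u)-\hat\vartheta_k(u)\|_\infty\le2\varepsilon,\qquad
\Big\|\sum_tg_t\big(\chi_ty_i[t]-(G'_ug_t)_i\big)\Big\|_{\Lambda^{-1}}\le\beta'. \tag{3}
$$
Here $t$ ranges over earlier learning steps, $g_t$ and $\chi_t$ are defined in item 3, $\Lambda=I+\sum_tg_tg_t^\top$, and $\beta'=2(sd+\bar\omega)\sqrt{(m+2)\ell_0}$. Condition $\mu$ and all $\lambda_i$ on $\mathcal C$. Define the seminorm $|g|_k=\max\|(G'_u-G''_u)g\|_\infty$, where the maximum is over pairs of models in $\mathcal C$.

2. **Propose.** For $\vartheta\in\mathcal N\cap\mathcal C$, let $u(\vartheta)$ be a nearest point to $\bar u[k]$ in $\{u\in\mathcal U:\vartheta(u)\le h[k+1]\}$. Put
$$
a(\vartheta)=|u(\vartheta)-\langle\mu,u(\cdot)\rangle|_k,\quad \bar a=\langle\mu,a\rangle,\quad e(\vartheta)=4(a(\vartheta)+\bar a),
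$$
$$
\tilde u(\vartheta)=u(\vartheta)+\frac{2e(\vartheta)}{\gamma}\big(u^b-u(\vartheta)\big).
$$

3. **Act.** Draw $\vartheta^+,\vartheta^-$ independently from $\mu$, and then a uniform sign $\chi_k$. Let $\vartheta_k=\vartheta^{\chi_k}$ and apply $u[k]=\tilde u(\vartheta_k)$. Record $g_k=(\tilde u(\vartheta^+)-\tilde u(\vartheta^-))/2$.

4. **Score.** With residuals $\rho(\vartheta)=y[k]-\vartheta(u[k])$ and $\mathcal T=\{\vartheta:a(\vartheta)\le2\bar a\}$, set
$$
I_i=1\{\rho_i(\vartheta_k)>e(\vartheta_k)\},\qquad
L_i(\vartheta)=1\{\rho_i(\vartheta)>0\}\frac{1\{\vartheta_k\in\mathcal T\}}{\mu(\mathcal T)},
$$
$$
S_i(\vartheta)=\Phi(\rho_i(\vartheta)/\varepsilon),\qquad b_i=\langle\lambda_i,S_i\rangle,\qquad \Delta_i=I_i-b_i+\tau .
$$

5. **Update.** Let $f(\vartheta)=\mathbf d(u(\vartheta),\bar u[k])+\sum_iQ_iL_i(\vartheta)$. Multiply $\mu$ by $e^{-f/\sqrt T}$ and $\lambda_i$ by $e^{-\kappa S_i}$, and normalize. Mix each $\lambda_i$ with the uniform distribution on $\mathcal N$, giving the latter weight $1/T$. Prune $\mathcal C$ further by the rule of Lemma 5.

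The indicator $I_i$ equals one whenever constraint $i$ is violated. The queue compares it with $b_i$ rather than with $\delta$. Both $I_i$ and $b_i$ are close to $1\{\omega_i[k]>c_i\}$ unless $\omega_i[k]$ is within $O(\varepsilon)$ of $c_i$. Their difference thus has variance $O(\varepsilon)$, which lets the queue react quickly without many needless recovery steps.

**Theorem 2.** For every nominal controller, with probability at least $1-\eta$, all steps of this filter are well defined and

$$
\mathcal B_T\le K/\kappa,\qquad R_T=\tilde O\big((\kappa T)^{2/3}\big),
$$

where $K=\bar Q+4+\log(10pT^2|\mathcal N|/\eta)=\tilde O(1)$.

*Proof:* See Appendix IV. ∎

**Remark 1.** Take $\kappa=T^{-1/4}$ and begin with $\lceil K/(\kappa\nu)\rceil$ backup steps. The average risk over every initial segment is then at most $\delta$, and $R_T=\tilde O(\sqrt T)$.

**Remark 2.** The filter of Theorem 1 solves one small convex program per step. The filter of Theorem 2 establishes what is statistically possible, but it is not computationally efficient: its grid is exponential in $p(n+m)$. The power of the logarithm in its bound is $O(n+m)$.

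## V. Limits of Learning Safety Filters

Consider the plants with $n=1$, $m=2$, $A=0$, $W=1$, and unknown $B\in[1,2]\times[0,1]$. Let $\mathcal X_k=[-1-q,1+q]$, $\mathcal U=[-1,1]^2$, and let $\mathbf d$ be Euclidean. Assumption 1 holds with $u^b=0$ and $\gamma=1$.

**Theorem 3.** There is $c>0$, depending only on $\delta$, with the following property for all large $T$ and all $0\le v\le c\sqrt T$. Let a filter be $(v,\eta)$-safe for these plants. If $B=(1,0)$ and $\bar u[k]=(1,\zeta_k)$, where the $\zeta_k$ are uniform signs independent of each other and of the noise, then

$$
\mathbb ER_T\ge c\Big[\sqrt T+\Big(\frac T{1+v}\Big)^{2/3}\Big].
$$

*Proof:* See Appendix V. ∎

The controller in Theorem 3 is uninformed, and every input it proposes is safe. The cost arises only because the filter cannot verify this.

**Corollary 1.** For $\eta=1/T$ and $0\le v\le c\sqrt T$, the optimal worst-case rate of $\mathbb ER_T$ in Problem 1 is (1), up to logarithmic factors.

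*Proof:* If $v<K$, use Theorem 1. Otherwise use Theorem 2 with $\kappa=\max\{K/v,T^{-1/4}\}$. The failure event adds at most $\bar d$ to the expectation. Theorem 3 gives the converse. ∎

Recursively contained uncertainty sets are suggested in [1] as a route to recursive feasibility. The last result shows that projection against such sets is not enough here. Take $n=m=1$, $A=0$, $W=1$, $B\in[1,2]$, $\mathcal U=[-1,1]$, and $\mathcal X_k$ as above. Call a filter *monotone* if it projects $\bar u[k]$ onto a closed interval $\mathcal I_k$ determined by its past observations and draws, where $[-\frac12,\frac12]\subseteq\mathcal I_0\subseteq\mathcal I_1\subseteq\cdots$.

**Theorem 4.** For every monotone $(0,\eta)$-safe filter, there is a nominal controller for which $\mathbb ER_T\ge0.4(1-\eta)T$ when $B=1$.

*Proof:* See Appendix VI. ∎

## VI. Conclusions

A learning safety filter can remain safe behind a controller that observes the disturbance. It must sometimes override inputs that it has already certified, and its optimal trade-off between bursts and intervention is (1). Three problems remain open: attaining the whole trade-off in polynomial time, finding the optimal dependence on the dimensions, and handling controllers that preview several future disturbances.

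## References

[1] F. Farokhi, A. S. Leong, M. Zamani, and I. Shames, "Learning safety filters for unknown discrete-time linear systems," arXiv:2111.00631.

[2] K. P. Wabersich and M. N. Zeilinger, "Linear model predictive safety certification for learning-based control," CDC, 2018.

[3] A. Didier, K. P. Wabersich, and M. N. Zeilinger, "Adaptive model predictive safety certification for learning-based control," CDC, 2021.

[4] S. Dean, S. Tu, N. Matni, and B. Recht, "Safely learning to control the constrained linear quadratic regulator," ACC, 2019.

[5] Y. Li, S. Das, J. Shamma, and N. Li, "Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees," arXiv:2111.00411.

[6] S. Hutchinson, N. Jiang, and M. Alizadeh, "Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator," arXiv:2604.22158.

[7] S. Hutchinson, B. Turan, and M. Alizadeh, "Directional optimism for safe linear bandits," AISTATS, 2024.

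[8] S. Huriot, I. Tabbara, and H. Sibai, "Safe control using learned safety filters and adaptive conformal inference," arXiv:2604.18482.

[9] D. Arnström and A. M. H. Teixeira, "Data-driven and stealthy deactivation of safety filters," arXiv:2412.01346.

[10] U. Forssell and L. Ljung, "Closed-loop identification revisited," *Automatica*, 1999.

[11] E. Bareinboim, A. Forney, and J. Pearl, "Bandits with unobserved confounders: A causal approach," NeurIPS, 2015.

[12] H. Jing and Y. Nakahira, "Safety certificate against latent variables with partially unidentifiable dynamics," ICML, 2025.

[13] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, "Semiparametric contextual bandits," ICML, 2018.

[14] H. Yu, M. J. Neely, and X. Wei, "Online convex optimization with stochastic constraints," NeurIPS, 2017.

[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[16] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "Contextual decision processes with low Bellman rank are PAC-learnable," ICML, 2017.

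[17] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

[18] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

## Appendix I. Useful Lemmas

**Lemma 1** ([18, Theorem 1 and Lemma 11]). Let $a_t\in\mathbb R^N$ be predictable, and let $\xi_t$ be adapted and conditionally $R$-sub-Gaussian. Put $\Lambda_k=I+\sum_{t<k}a_ta_t^\top$. With probability at least $1-\eta'$, for all $k$,

$$
\Big\|\sum_{t<k}a_t\xi_t\Big\|^2_{\Lambda_k^{-1}}\le R^2\big(\log\det\Lambda_k+2\log(1/\eta')\big).
$$

Moreover, $\sum_{t<k}\min\{1,\|a_t\|^2_{\Lambda_t^{-1}}\}\le2\log\det\Lambda_k$. If $\|a_t\|\le d$, then $\log\det\Lambda_k\le N\log(1+kd^2)$.

**Lemma 2.** Let $\mu'\propto\mu e^{-\kappa f}$, where $f$ has oscillation at most $F$ on the support of $\mu$. For every $\vartheta$ in that support,

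$$
\langle\mu,f\rangle-f(\vartheta)\le\kappa^{-1}\log\frac{\mu'(\vartheta)}{\mu(\vartheta)}+\frac{\kappa F^2}8 .
$$

*Proof:* Apply Hoeffding's lemma to $\log\langle\mu,e^{-\kappa f}\rangle$. ∎

In Appendices II–IV, each group of concentration bounds is given failure probability $\eta/10$, and there are fewer than ten groups. All martingales are stopped at the first failure, so the analysis of step $k$ may assume that the bounds held before it. The first group is $\max_{i,k}|\omega_i[k]|\le\bar\omega$. Under it,

$$
\vartheta_0(u[k])\le h[k+1]+\gamma\mathbf 1\quad\Longrightarrow\quad x[k+1]\in\mathcal X_{k+1}^+. \tag{4}
$$

## Appendix II. Proof of Proposition 1

The probing times and inputs are predictable. Since $(\hat G-G)_i^\top=V[k]^{-1}(\sum z[t]\omega_i[t]-G_i^\top)$, Lemma 1 gives

$$
\|(\hat G-G)_i^\top\|_{V[k]}\le\beta_0:=s+\sqrt{r(n+m+2)\ell_0}.
$$

Hence the vector of the $N_k$ residuals in row $i$ is within Euclidean distance $\beta_0$ of the corresponding noise vector.

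The successive noises at probing times are independent $\mathcal N(0,\sigma_i^2)$ variables, where $\sigma_i=c_i/q$. By Gaussian concentration, the norm of the first $N$ of them is within $\sqrt r(1+\sqrt{2\ell_0})$ of $\sigma_i\sqrt N$, simultaneously for all $i$ and $N\le T$. Thus $|\hat c_i-c_i|\le q\beta/\sqrt{N_k}$, which proves (a).

At a step without probing, every test regressor has $V[k]^{-1}$-norm at most $\iota$. So does $(x[k],u^b)$, which is their average. Each unit input direction has norm at most $\iota s/\gamma$. Since $\|u-u^b\|_1\le2d\sqrt m$ on $\mathcal U$,

$$
\|(x[k],u)\|_{V[k]^{-1}}\le\iota(1+2sd\sqrt m/\gamma)\le\varepsilon/(2\beta).
$$

Together with $N_k\ge(2q\beta/\varepsilon)^2$, this proves (b).

Each probe triggered by the threshold $\iota$ multiplies $\det V[k]$ by at least $1+\iota^2$. The determinant bound in Lemma 1 gives (c). ∎

## Appendix III. Proofs of Theorem 1 and Proposition 2

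*Theorem 1.* Let $u^*$ be a nearest point to $\bar u[k]$ in $\mathcal U_k^*$. By Proposition 1, the feasible set of (2) is contained in $\mathcal U_k^*$, and it contains $(1-\alpha)u^*+\alpha u^b$ for $\alpha=2\varepsilon/\gamma$. Both statements hold for every value of $(\bar u[k],w[k])$, so $\pi_i[k]\le\delta$. The test inputs are also in $\mathcal U_k^*$, and (4) continues the induction. Therefore

$$
R_T\le\bar d\,\tilde O(\varepsilon^{-2})+2\bar d\varepsilon T/\gamma=\tilde O(T^{2/3}).\qquad∎
$$

*Proposition 2.* Build $\hat\vartheta_k$ from all earlier steps, so that $N_k=k$, and probe with accuracy $\varepsilon=\gamma/8$. For an uninformed controller, $w[k]$ is independent of $(\mathcal F_k,z[k])$, so the proof of Proposition 1 applies unchanged.

At the other steps, let $u^+$ be a nearest point to $\bar u[k]$ in

$$
\{u\in\mathcal U:\hat\vartheta_k(u)-\varepsilon_k(u)\mathbf 1\le h[k+1]\}\supseteq\mathcal U_k^*.
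$$

Apply $u[k]=(1-\alpha)u^++\alpha u^b$ with $\alpha=2\varepsilon_k(u^+)/\gamma\le1/4$. Then $u[k]\in\mathcal U_k^*$, and the excess intervention is at most $\alpha\bar d$. Also,

$$
\varepsilon_k(u[k])\ge\varepsilon_k(u^+)-2\alpha\varepsilon=\varepsilon_k(u^+)/2.
$$

Finally, $\sum_k\varepsilon_k(u[k])=\tilde O(\sqrt T)$ by Lemma 1 and the Cauchy–Schwarz inequality. ∎

## Appendix IV. Proof of Theorem 2

Unless stated otherwise, sums over time run over learning steps. The letters $C,C'$ denote constants depending only on $\sigma$ and $\delta$. The grid contains a model $\vartheta_*=(G_*,c_*)$ with

$$
0\le(G_*-G)z+c_*-c\le T^{-2}\mathbf 1\qquad\text{for all }\|z\|\le d. \tag{5}
$$

Lemmas 3 and 5 show inductively that $\vartheta_0$ and $\vartheta_*$ remain in $\mathcal C$.

**Lemma 3.** Both $\vartheta_0$ and $\vartheta_*$ pass (3), and $\sum_k|g_k|_k=\tilde O(\sqrt T)$.

*Proof:* The first test follows from Proposition 1 and (5).

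For the second, write $u[t]=u_{\rm mid}+\chi_tg_t$, where $u_{\rm mid}$ is the midpoint of the two sampled inputs. Then

$$
\chi_ty_i[t]-(G_ug_t)_i=\chi_t\big(G(x[t],u_{\rm mid})+\omega[t]\big)_i .
$$

The factor multiplying $\chi_t$ is determined before $\chi_t$ is drawn. It is bounded by $sd+\bar\omega$ on the noise event, and may be set to zero otherwise. Lemma 1 therefore bounds the statistic for $\vartheta_0$ by $\beta'/2$. Passing to $\vartheta_*$ adds at most $T^{-2}\sqrt{1+Td^2}\le\beta'/2$.

Let $\theta^\top$ be a row of $G'_u-G''_u$ for two models in $\mathcal C$. Then

$$
\|\theta\|_\Lambda\le\|(\Lambda-I)\theta\|_{\Lambda^{-1}}+\|\theta\|\le2\beta'+2s+2.
$$

Thus $|g_k|_k\le\tilde O(1)\|g_k\|_{\Lambda^{-1}}$. The first test also gives $|g_k|_k\le1$. Lemma 1 and the Cauchy–Schwarz inequality finish the proof. ∎

By the first test, for $\vartheta\in\mathcal C$ and $u,u'\in\mathcal U$,

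$$
\|\vartheta(u)-\vartheta_0(u)\|_\infty\le3\varepsilon,\qquad|u-u'|_k\le8\varepsilon. \tag{6}
$$

Hence $\vartheta(u^b)\le h[k+1]-(\gamma/2)\mathbf 1$, so every proposal exists. Moreover,

$$
e(\vartheta)\le64\varepsilon,\qquad\vartheta(\tilde u(\vartheta))\le h[k+1]-e(\vartheta)\mathbf 1,\qquad|\tilde u(\vartheta)-u(\vartheta)|_k\le e(\vartheta)/32. \tag{7}
$$

It follows that $\tilde u(\vartheta)\in\mathcal U$, that (4) applies, and that violating constraint $i$ implies $I_i=1$.

**Lemma 4.** At a learning step,

$$
\mathbb E_kI_i\le\mathbb E_k\langle\mu,L_i\rangle,\qquad\mathbb E_kL_i(\vartheta_*)\le\delta,\qquad\mathbb E_ke(\vartheta_k)\le32\,\mathbb E_k|g_k|_k,
$$

and $0\le L_i\le2$.

*Proof:* Condition also on $(w[k],\bar u[k])$. Then $\vartheta_k$ has law $\mu$, and $\mu(\mathcal T)\ge1/2$ by Markov's inequality.

If $\vartheta_k\in\mathcal T$, then $e(\vartheta_k)\le12\bar a$. By (7), every $\vartheta\in\mathcal N\cap\mathcal C$ then satisfies

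$$
|\tilde u(\vartheta)-u[k]|_k\le a(\vartheta)+2\bar a+\frac{e(\vartheta)+12\bar a}{32}\le e(\vartheta).
$$

Since $\vartheta_0\in\mathcal C$, changing the input from $\tilde u(\vartheta)$ to $u[k]$ changes each residual of $\vartheta$ by at most this amount. Let $I_i(\vartheta)$ be the value that $I_i$ would take if $\vartheta$ were selected. We have shown that $I_i(\vartheta)\le1\{\rho_i(\vartheta)>0\}$ whenever $\vartheta_k\in\mathcal T$. Averaging over $\vartheta$ and $\vartheta_k$ gives the first inequality.

The second inequality holds because $\rho_i(\vartheta_*)\le\omega_i[k]-c_i$ by (5), and the importance weight has conditional mean one.

For the third, $e(\vartheta_k)$ has conditional mean $8\bar a$. By Jensen's inequality, $|u(\vartheta^+)-u(\vartheta^-)|_k$ has conditional mean at least $\bar a$. By (7), $2|g_k|_k$ has conditional mean at least $\bar a-16\bar a/32=\bar a/2$. ∎

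We need two facts about the smoothed scores. First, with $\sigma_i=c_i/q$,

$$
\mathbb E\,\Phi\big((\omega_i[k]-c_i)/\varepsilon\big)=\bar\Phi\big(q/\sqrt{1+\varepsilon^2/\sigma_i^2}\big).
$$

Together with (5), this gives

$$
|\mathbb E_kS_i(\vartheta)-\delta|\le C\varepsilon^2\qquad\text{for }\vartheta\in\{\vartheta_0,\vartheta_*\}. \tag{8}
$$

Second, put $\xi_i=\exp\big(-\tfrac12(|\omega_i[k]-c_i|/\varepsilon-67)_+^2\big)$. By (6) and (7), $I_i$ and every $S_i(\vartheta)$ with $\vartheta\in\mathcal C$ are within $\xi_i$ of $1\{\omega_i[k]>c_i\}$. The density of $\omega_i[k]$ is at most $1/\sigma$. Therefore, for $\vartheta,\vartheta'\in\mathcal C$,

$$
|I_i-S_i(\vartheta)|\le2\xi_i,\qquad|S_i(\vartheta)-S_i(\vartheta')|\le2\xi_i,\qquad\mathbb E_k\xi_i^2\le C\varepsilon. \tag{9}
$$

**Lemma 5.** There is a pruning rule that never removes $\vartheta_0$ or $\vartheta_*$ and ensures $\big|\sum_kQ_i(b_i-\delta)\big|=\tilde O(\sqrt T)$ for every $i$.

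*Proof:* The rule runs separately for each $i$.

*Linear representation.* Expand $\Phi$ to degree $\ell$ around $(y[k]-\hat\vartheta_k(u[k]))_i/\varepsilon$. By (3), the argument of $\Phi$ in $S_i(\vartheta)$ is within $2$ of this point for $\vartheta\in\mathcal C$. Fourier inversion gives $|\phi^{(\ell)}|\le\sqrt{\ell!}$, so the remainder is at most $2^{\ell+1}/\sqrt{\ell!}$. This is at most $1/T$ for some $\ell=O(\log T)$.

Let $\psi(\vartheta)\in\mathbb R^M$ list the monomials of degree at most $\ell$ in $(G'_i,c'_i)$, so that $M\le(\ell+1)^{n+m+1}$. The expansion gives an observable vector $F_k$ with

$$
|S_i(\vartheta)-\delta-F_k^\top\psi(\vartheta)|\le1/T\qquad\text{for }\vartheta\in\mathcal C. \tag{10}
$$

Both $\|F_k\|$ and $\|\psi(\vartheta)\|$ are at most a known number $Z\ge1$ with $\log Z=\tilde O(1)$.

*The rule.* Divide the learning steps into epochs. At the start of an epoch, let $\mathcal K$ be the union of $\psi(\mathcal C)$ and the $M$ coordinate vectors scaled by $1/(ZT)$. Choose $\psi^1,\dots,\psi^M\in\mathcal K$ with maximal absolute determinant. By Cramer's rule, throughout the epoch,

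$$
\langle\lambda_i,\psi\rangle=\sum_j\alpha_{kj}\psi^j,\qquad|\alpha_{kj}|\le1,
$$

and the coefficients are $\mathcal F_k$-measurable. Maintain the sums $P_j=\sum_kQ_i\alpha_{kj}F_k$ over the epoch.

Apply the maximal Azuma inequality to $\sum_kQ_i\alpha_{kj}(S_i(\vartheta)-\mathbb E_kS_i(\vartheta))$. With (8), (10), and $\varepsilon^2T\le\sqrt T$, it gives a known $\Gamma=\tilde O(\sqrt T)$, with $\Gamma\ge\bar Q$, such that

$$
|P_j^\top\psi(\vartheta)|\le\Gamma\qquad\text{for }\vartheta\in\{\vartheta_0,\vartheta_*\}
$$

at all times and for all $j$. The scaled coordinate vectors satisfy the same bound deterministically.

End the epoch as soon as $|P_j^\top\psi^j|>2M\Gamma$ for some $j$, and remove all models with $|P_j^\top\psi(\vartheta)|>\Gamma$. This keeps $\vartheta_0$ and $\vartheta_*$.

*Counting epochs.* Expand $\psi^j$ in the basis chosen for the next epoch. Every vector $\psi'$ of that basis satisfies $|P_j^\top\psi'|\le\Gamma$, so some coefficient exceeds $2$ in absolute value. Replacing the corresponding vector by $\psi^j$ more than doubles the absolute determinant and gives a tuple from the old $\mathcal K$. The maximal determinant therefore at least halves from one epoch to the next.

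This determinant lies between $(ZT)^{-M}$ and $Z^M$, so there are $\tilde O(1)$ epochs. Before the last step of an epoch,

$$
\Big|\sum_kQ_iF_k^\top\langle\lambda_i,\psi\rangle\Big|=\Big|\sum_jP_j^\top\psi^j\Big|\le2M^2\Gamma.
$$

The last step contributes at most $\bar Q$ to $|\sum Q_i(b_i-\delta)|$, and the errors in (10) total at most $\bar Q$. Summing over epochs proves the claim. ∎

*The burst bound.* Fix $i$ and a time window, and write $S_*=S_i(\vartheta_*)$. Conditioning on $\mathcal C$ cannot decrease $\lambda_i(\vartheta_*)$. Mixing decreases its logarithm by at most $2/T$ and keeps the weight at least $1/(T|\mathcal N|)$. Lemma 2 and (9) give, over the learning steps of the window,

$$
\sum\big(b_i-S_*-\kappa\xi_i^2/2\big)\le\big(\log(T|\mathcal N|)+2\big)/\kappa. \tag{11}
$$

Let $Y=\mathbb E_k[I_i-S_*]-(I_i-S_*)+\kappa\xi_i^2/2$. Then $|Y|\le5/2$, and (9) gives $\mathbb E_kY\le C\kappa\varepsilon$ and $\mathbb E_kY^2\le C\varepsilon$. Since $e^x\le1+x+2x^2$ for $x\le5/2$, we have $\mathbb E_ke^{\kappa Y}\le e^{C'\kappa^2\varepsilon}$. Ville's inequality and a union bound over $i$ and the starting time give, in every window,

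$$
\sum(Y-C'\kappa\varepsilon)\le\log(10pT/\eta)/\kappa. \tag{12}
$$

At a learning step, (8) and $\varepsilon\le\kappa$ imply

$$
\pi_i[k]-\delta\le\mathbb E_kI_i-\delta\le(I_i-b_i)+(b_i-S_*-\kappa\xi_i^2/2)+Y+C\kappa\varepsilon.
$$

Choose $C_0=C+C'$. At probing and recovery steps, $\pi_i[k]-\delta\le\Delta_i$. The queues increase only at learning steps, so $Q_i\le\bar Q+2$. Hence the sum of $\Delta_i$ over all steps of a window is at most $(\bar Q+2)/\kappa$. Adding (11) and (12) gives $\mathcal B_T\le K/\kappa$.

*The intervention bound.* Probing costs $\tilde O(\varepsilon^{-2})$. At a learning step, put $J(\vartheta)=\mathbf d(u(\vartheta),\bar u[k])$. By (5) and mixing with $u^b$, the value $J(\vartheta_*)$ exceeds the minimum over $\mathcal U_k^*$ by at most $\bar d/(\gamma T^2)$. Also,

$$
\mathbf d(u[k],\bar u[k])\le J(\vartheta_k)+2\bar d\,e(\vartheta_k)/\gamma.
$$

By Lemmas 3 and 4 and Azuma's inequality, the learning steps therefore cost at most $\sum(\langle\mu,J\rangle-J(\vartheta_*))+\tilde O(\sqrt T)$.

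Apply Lemma 2 to $\mu$ and $f$ with rate $T^{-1/2}$, and then Lemma 4 with Azuma's inequality:

$$
\begin{aligned}
\sum_k\big(\langle\mu,J\rangle-J(\vartheta_*)\big)
&\le\sum_{k,i}Q_i\big(L_i(\vartheta_*)-\langle\mu,L_i\rangle\big)+\tilde O(\sqrt T)\\
&\le\sum_{k,i}Q_i(\delta-I_i)+\tilde O(\sqrt T).
\end{aligned} \tag{13}
$$

Telescoping $Q_i^2$ shows that the sum of $Q_i\Delta_i+\kappa\Delta_i^2/2$ over all $i$ and steps of all types is nonnegative. A recovery step contributes at most $-\nu\bar Q+p\nu^2/2\le-\bar d$. The recovery steps thus cost at most the sum of $Q_i\Delta_i+\kappa\Delta_i^2/2$ over learning steps. Adding this to (13) cancels $I_i$:

$$
R_T\le\tilde O(\varepsilon^{-2}+\sqrt T)+\sum_{k,i}\big[Q_i(\delta-b_i)+Q_i\tau+\kappa\Delta_i^2/2\big].
$$

The first term in the sum is controlled by Lemma 5. The other two total $\tilde O(\kappa\varepsilon T+\sqrt T)$ by (9) and Azuma's inequality. Finally, $\varepsilon^{-2}=\kappa\varepsilon T=(\kappa T)^{2/3}\ge\sqrt T$. ∎

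## Appendix V. Proof of Theorem 3

Let $\mathbb P_0$ be the law of the filter's observations and draws in the stated experiment. Put $D_k=\|u[k]-\bar u[k]\|$. Let $\bar D_k$ be its average over a uniform sign $\zeta_k$ and the filter's fresh draws, given the filter's history. This is the same function of the history in every experiment below. All nominal inputs are safe under $\mathbb P_0$, so

$$
R:=\mathbb E_0R_T=\sum_k\mathbb E_0\bar D_k.
$$

Write $\phi_q=\phi(q)$. We take $T$ large enough that the values of $\varepsilon$ below are at most $\min\{q,1\}$.

*The term $\sqrt T$.* Keep the controller and change $B$ to $(1+\varepsilon,0)$, with $\varepsilon=1/(4\sqrt T)$. The Kullback–Leibler divergence from $\mathbb P_0$ is at most $\varepsilon^2T/2$, so the total variation distance is at most $1/8$. The risk of the upper constraint is at least $\delta+\varepsilon\phi_q-0.8\bar D_k$.

Suppose that $R\le\varepsilon\phi_qT/10$. The event $\sum_k\bar D_k\le\varepsilon\phi_qT$ then has probability at least $0.9$ under $\mathbb P_0$, and more than $1/2$ under the new plant. On this event, $\mathcal B_T\ge\phi_q\sqrt T/20$. This contradicts safety if $v<\phi_q\sqrt T/20$.

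*The term $(T/(1+v))^{2/3}$.* It remains to treat $v':=1+v\le2T^{1/4}$. For small constants $c_1,c_3>0$ and $c_2=c_1/3$, suppose that $R\le c_3(T/v')^{2/3}$. Set

$$
\theta=c_1/v',\qquad\varepsilon=c_2(v'/T)^{1/3},\qquad L=\lceil2v'/(\varepsilon\theta\phi_q)\rceil.
$$

Then $\varepsilon\le\theta\le1/2$ and $L=O(T^{3/4})\le T/2$. Choose a window $\mathcal W$ of length $L$ with $\sum_{k\in\mathcal W}\mathbb E_0\bar D_k\le2RL/T$.

Under $\mathbb P_1$, let $B=(1,\varepsilon)$. The controller proposes $(1,\zeta)$, choosing its sign according to

$$
P(\zeta\mid w)=
\begin{cases}
(1+\theta\zeta)/2,&k\in\mathcal W\text{ and }|w-q|\le\varepsilon,\\
e^{-\varepsilon\zeta w}/(2\cosh\varepsilon w),&\text{otherwise.}
\end{cases}
$$

The second line hides the change in $B$. The first exploits it, but only when the disturbance is close to causing a violation.

*Divergence.* Condition on the history and the filter's fresh draws, so that $u$ is a function of $\zeta$. Under $\mathbb P_0$, the variable $w_0=x[k+1]-u_1$ is standard normal and independent of $\zeta$. The disturbance that explains the same observation under $\mathbb P_1$ is $w=w_0-\varepsilon u_2$. Outside $\mathcal W$, the log-likelihood ratio is

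$$
(w^2-w_0^2)/2+\varepsilon\zeta w+\log\cosh\varepsilon w.
$$

Since $\log\cosh x\le x^2/2$, its mean given $\zeta$ is at most

$$
\varepsilon^2(u_2-\zeta)^2/2+\varepsilon^4/2\le\varepsilon^2D_k+\varepsilon^4/2.
$$

Inside $\mathcal W$, the ratio has the additional term

$$
1\{|w-q|\le\varepsilon\}\Big[-\zeta(\varepsilon w+\operatorname{artanh}\theta)-\log\cosh\varepsilon w-\tfrac12\log(1-\theta^2)\Big].
$$

The part of the bracket not involving $\zeta$ is at most $\theta^2$, so it contributes at most $\varepsilon\theta^2$ to the mean. The coefficient of $\zeta$ is at most $(q+3)\theta$ in absolute value. Under $\mathbb P_0$, the two conditional densities of $w$ given $\zeta=\pm1$ differ by at most $\varepsilon/2$. The part involving $\zeta$ therefore contributes at most $(q+3)\theta\varepsilon^2/2$.

Since $\varepsilon\le\theta$, the additional mean is at most $(q+3)\varepsilon\theta^2$. The chain rule gives

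$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\varepsilon^2R+\frac{\varepsilon^4T}2+(q+3)\varepsilon\theta^2L
\le c_2^2c_3+2c_2^4+\frac{3(q+3)c_1}{\phi_q}. \tag{14}
$$

*Risk.* For $k\in\mathcal W$,

$$
\mathbb P_1\{w>q-\varepsilon\zeta\}-\delta
=\frac{1+\theta}2\int_{q-\varepsilon}^q\phi-\frac{1-\theta}2\int_q^{q+\varepsilon}\phi\ \ge\ \varepsilon\theta\phi_q.
$$

Also, $Bu[k]\ge1+\varepsilon\zeta-2D_k$, and the joint density of $(\zeta,w)$ is at most $0.4$. The risk of the upper constraint is therefore at least $\delta+\varepsilon\theta\phi_q-1.6\bar D_k$.

On the event $\mathcal E=\{\sum_{k\in\mathcal W}\bar D_k\le\varepsilon\theta\phi_qL/4\}$, the burst under $\mathbb P_1$ is at least $0.6\,\varepsilon\theta\phi_qL>v$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1-8c_3/(c_1c_2\phi_q)$.

Choose $c_1$, and then $c_3$, so that (14) is at most $1/32$ and $\mathbb P_0(\mathcal E)\ge0.9$. Pinsker's inequality yields $\mathbb P_1(\mathcal E)>1/2\ge\eta$, which contradicts safety. ∎

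## Appendix VI. Proof of Theorem 4

The construction is a Metropolis coupling. For $\zeta=\pm1$, let

$$
f(\zeta,y)=\tfrac12\min\{\phi(y-\zeta/2),\phi(y-\zeta)\}.
$$

For $B\in\{1,2\}$, the controller observes $w$ and proposes $\zeta$ with probability $f(\zeta,w+B\zeta/2)/\phi(w)$. Otherwise it proposes $0$. For both values of $B$,

$$
\sum_\zeta f(\zeta,w+B\zeta/2)=\tfrac12\sum_\zeta\min\{\phi(w),\phi(w+\zeta/2)\}=:a(w)\le\phi(w),
$$

so these probabilities are valid.

While $\mathcal I_k=[-\frac12,\frac12]$, the filter applies $\bar u[k]/2$. The pair $(\bar u[k],x[k+1])$ then has density $f(\zeta,y)$ at $\bar u[k]=\zeta$ and density $\phi(y)-a(y)$ at $\bar u[k]=0$, for either $B$. The probability that the interval is enlarged before time $T$ is thus the same for both plants.

When $B=2$, let the controller respond to the first enlargement by proposing a point $u\in\mathcal I_k$ with $|u|>1/2$. The resulting risk is $\bar\Phi(q+1-2|u|)>\delta$. Safety therefore limits the probability of an enlargement to $\eta$.

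When $B=1$, every input in $\mathcal U$ is safe. The controller proposes a nonzero input with probability $2\bar\Phi(1/4)>0.8$, and each such proposal costs $1/2$ until the interval is enlarged. Hence $\mathbb ER_T\ge0.4(1-\eta)T$. ∎
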